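\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.} }{\hfill \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Entropy and optimal prediction for some linear processes with innovations in the domain of attraction of a stable law}
\author{Claude}
\date{Autonomous unpublished manuscript}
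\maketitle

\begin{abstract}
Let $X$ be a linear process whose i.i.d.\ innovations $\eps_i$ are centered, are attracted to an $\alpha$-stable law with $\alpha\in(1,2)$, and have a density whose score is bounded together with two derivatives. Suppose that the transfer function is zero-free in the unit disc and continues analytically, with suitable power bounds, around finitely many branch points on the unit circle. These data determine an explicit constant $\kappa$. When $\kappa>0$, we prove that the differential entropy satisfies
\[
\cH(X_1,\dots,X_n)-n\cH(\eps_1)\sim\frac{\kappa^2}{6\pi^2}\ln^3n .
\]
This is an infinite variance counterpart of the Fisher--Hartwig formula. We also show that optimal prediction from $n$ observations differs from prediction from the whole past by an asymptotically normal error of scale $\kappa\ln n/(\pi\sqrt{Jn})$, where $J$ is the Fisher information of $\eps_1$. Every linear predictor is worse by a power of $n$. For the coefficients $1/(i+1)$, and for fractional ARIMA filters with $d\in(-\frac12,1-\frac1\alpha)\setminus\{0\}$, one has $\kappa=\frac1\alpha-\frac12$.
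\end{abstract}

\section{Introduction}

Consider the stationary linear process $X=\{X_n:n\in\mathbb Z\}$ given by
\begin{align}\label{lp}
X_n=\sum_{i=0}^\infty a_i\eps_{n-i},
\end{align}
with real coefficients, $a_0=1$, and independent and identically distributed (i.i.d.) innovations. We make two assumptions on the innovations.
\begin{itemize}
\item[(A1)] $\E\eps_1=0$, and $\eps_1$ is in the domain of attraction of an $\alpha$-stable law with $\alpha\in(1,2)$.
\item[(A2)] $\eps_1$ has a positive density $f\in C^3$, and the score $\psi=-f'/f$ and its derivatives $\psi'$, $\psi''$ are bounded.
\end{itemize}
Examples are the symmetric $\alpha$-stable laws and the Student law with $\alpha$ degrees of freedom. We write $J=\E\psi^2(\eps_1)$ for the Fisher information.

The model case is $a_i=(i+1)^{-1}$. For coefficients $i^{-1}\ell(i)$ with $\ell$ slowly varying, Xu \cite{X} proved that the finite-dimensional distributions of the normalized partial sums converge to those of a stable L\'evy process, just as for independent variables. Yet these processes have long memory in the sense of \cite{SSX}. One would therefore like to know how much they really remember. Two classical measures are the excess of the entropy $\cH(X_1,\dots,X_n)$ over $n$ times the entropy rate, and the loss incurred by predicting from $n$ observations instead of the whole past.

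For Gaussian processes both measures are well understood. If the spectral density has singularities $|z-z_r|^{-2d_r}$, the excess entropy is $\frac12\sum_rd_r^2\ln n+O(1)$, by the formula of Fisher and Hartwig \cite{FH} as proved by Widom \cite{W}. For fractional noise with parameter $d$, and for a wide class of similar processes, the relative excess prediction variance is asymptotic to $d^2/n$, see \cite{Ho,I}. The growth of the excess entropy is proposed as a general measure of complexity in \cite{BNT}. For infinite variance, most work concerns partial sums and their functionals, see \cite{A,BJL,PSXY,X,XXY}. Stable fractional ARIMA processes were constructed in \cite{KT}. Their linear prediction was studied in \cite{K}, following the treatment of ARMA processes in \cite{CB}. In this setting there is no determinant formula for the entropy, and optimal predictors need not be linear. We know of no published result giving the asymptotics of either measure for these processes. In this paper we determine both, with exact constants.

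To state the result, let $A(z)=\sum_ia_iz^i$ and $B(z)=1/A(z)=\sum_ib_iz^i$. We assume that there are $R>1$ and distinct points $z_1,\dots,z_m$ of the unit circle, forming a set closed under conjugation, with the following properties.
\begin{itemize}
\item[(B1)] $A$ extends analytically and without zeros to the slit disc
\[
\cD=\{|z|<R\}\setminus\bigcup_r\{xz_r:x\ge1\},
\]
and $B$ extends continuously to each side of each open slit.
\item[(B2)] $|A(z)|=|z-z_r|^{-d_r+o(1)}$ as $z\to z_r$ in $\cD$, where $-\frac12<d_r<1-\frac1\alpha$.
\item[(B3)] The jump
\[
v_r(x)=\frac{B(z_re^{x+\iota0})-B(z_re^{x-\iota0})}{2\pi\iota},\qquad\iota=\sqrt{-1},
\]
defined for small $x>0$, extends analytically to a half-disc $\{|x|<x_0,\ \Re x>0\}$, and $|v_r(x)|=|x|^{\beta_r+o(1)}$ as $x\to0$ in this half-disc.
\end{itemize}
We will see that \eqref{lp} then converges almost surely. Note that (B2) forces $\beta_r\ge d_r$. Put
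\begin{align}\label{kappa}
\kappa_r=\max\Big\{0,\ \frac1\alpha-\frac12-(\beta_r-d_r)\Big\},\qquad
\kappa=\Big(\sum_{r=1}^m\kappa_r^2\Big)^{1/2},\qquad
\sigma_n=\frac{\kappa\ln n}{\pi\sqrt{Jn}}
\end{align}
and $\kappa_*=\max_r\kappa_r$. Let $X_n^*=\E(X_n\mid X_{n-1},X_{n-2},\dots)$. A \emph{predictor} $\widehat X_n$ is a measurable function of $X_0,\dots,X_{n-1}$, which may depend on the coefficients and on $f$.

Our main result reads as follows.

\begin{theorem}\label{thm}
Assume (A1), (A2), (B1)--(B3) and $\kappa>0$. Let $Z$ be standard normal and let $n\to\infty$.
\begin{itemize}
\item[(i)] We have
\[
\cH(X_n\mid X_0,\dots,X_{n-1})-\cH(\eps_1)\sim\frac{\kappa^2}{2\pi^2}\,\frac{\ln^2n}{n},
\]
and consequently
\begin{align}\label{cube}
\cH(X_1,\dots,X_n)-n\cH(\eps_1)\sim\frac{\kappa^2}{6\pi^2}\ln^3n .
\end{align}
\item[(ii)] There are predictors for which $(\widehat X_n-X_n^*)/\sigma_n$ converges in law to $Z$. They are optimal: for any predictors and any $x>0$,
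\[
\limsup_{n\to\infty}\P\big(|\widehat X_n-X_n^*|\le x\sigma_n\big)\le\P(|Z|\le x).
\]
\item[(iii)] Let $\theta>0$. For any affine predictors, $\P(|\widehat X_n-X_n^*|\le n^{\kappa_*-\frac12-\theta})\to0$. There are linear predictors for which $\P(|\widehat X_n-X_n^*|\le n^{\kappa_*-\frac12+\theta})\to1$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Under (A1) and (A2), Theorem \ref{thm} applies to the following filters.
\begin{itemize}
\item[(a)] $A(z)=G(z)\prod_{r=1}^m(1-\bar z_rz)^{-d_r}$ with real coefficients, where $G$ is analytic and zero-free near the closed unit disc, $G(0)=1$, and $d_r\in(-\frac12,1-\frac1\alpha)\setminus\{0\}$. Here $\kappa=\sqrt m\,(\frac1\alpha-\frac12)$.
\item[(b)] $a_i=(i+1)^{-\gamma}$ with $\frac1\alpha<\gamma<\frac1\alpha+\frac12$. Here $\kappa=\frac1\alpha+\frac12-\max\{\gamma,1\}$.
\item[(c)] For any positive slowly varying $\ell$, the particular sequence $a_i\sim c\,i^{-1}\ell(i)$ defined in \eqref{rep} below. Here $\kappa=\frac1\alpha-\frac12$.
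\end{itemize}
\end{corollary}

\begin{remark}
The left side of \eqref{cube} is the mutual information between $X_1,\dots,X_n$ and the past. In case (a), its leading term counts the singularities and does not depend on their strengths $d_r$, in contrast with the Gaussian formula. It depends on the innovations only through $\alpha$. The coefficients $1/(i+1)$ give the same leading term as a fractional ARIMA filter, although their partial sums have asymptotically independent increments. By (b), the exponent $\gamma=1$ studied in \cite{X} is exactly the point beyond which the constant decreases.
\end{remark}

\begin{remark}\label{rem}
Regular variation of $a_i$ alone cannot determine the answer. The filter $A(z)=-\ln(1-z)/\ln(1+z)$ has $a_i\sim1/(i\ln2)$, but its constant in \eqref{cube} is twice that of $a_i=1/(i+1)$. We do not treat arbitrary sequences $i^{-1}\ell(i)$, nor the cases $\alpha=2$ and $\kappa=0$.
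\end{remark}

The idea of the proof is as follows. The unobserved past adds a random signal to the innovations. Near time $n$, the component due to $z_r$ has signal-to-noise ratio about $n^{\kappa_r}$. As a function of the logarithm of time, it is analytic in a strip of half-width $\pi$. Hence only frequencies up to $\lambda_r=\pi^{-1}\kappa_r\ln n$ are visible, and estimating them at the end of the sample costs a variance $\lambda_r^2/(Jn)$. One explicit kernel gives both an optimal predictor and a least favorable perturbation of the past.

Several tools are classical. The kernel is a Wiener--Hopf filter, and the value $\lambda_r^2$ is an instance of the filtering formula of Yovits and Jackson \cite{YJ}. Logarithmic factors in the estimation of analytic functions are well known, see \cite{GLT}. We use the contour estimates of Flajolet and Odlyzko \cite{FO}, and the one-step estimators and local asymptotic normality of Le Cam, see \cite{V}.

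In what follows, $c$ and $C$ are positive constants that may vary between occurrences. They may depend on the model and on fixed auxiliary parameters such as $\delta$ and $\theta$, but not on $n$ or $\lambda$. We write $[x]$ for the integer part of $x$, $[z^k]G$ for the $k$th Taylor coefficient of $G$, and $d_{TV}$ for the total variation distance between laws.

\section{Proof of Theorem \ref{thm}}

By (A1) and Section 2.6 of \cite{IL}, $\E|\eps_1|^p<\infty$ for $0<p<\alpha$, and $-\ln|\E e^{\iota u\eps_1}|=|u|^{\alpha+o(1)}$ as $u\to0$. Since $f'=-\psi f$ is integrable, $\E e^{\iota u\eps_1}=O(1/|u|)$ at infinity. Hence, for every $p\in(\alpha,2)$,
\begin{align}\label{cf}
|\E e^{\iota u\eps_1}|\le(1+c|u|^p)^{-1/2},\qquad u\in\R .
\end{align}
Integration by parts gives $\E\psi(\eps_1)=0$ and $\E\psi'(\eps_1)=J$. Let
\[
\bar\psi(s)=\E\psi(\eps_1+s),\qquad \mathrm{KL}(s)=\E\ln\frac{f(\eps_1)}{f(\eps_1+s)}=\int_0^s\bar\psi(u)\,du .
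\]
Then, uniformly in $s\in\R$,
\begin{align}\label{kl}
\bar\psi(s)=Js+O(s^2),\qquad \mathrm{KL}(s)=\tfrac12Js^2+O(|s|^3),\qquad \mathrm{KL}(s)\le Cs^2 .
\end{align}

For $t\ge0$ put $Y_t=\sum_{s=0}^tb_sX_{t-s}$. Since $AB=1$,
\begin{align}\label{reg}
Y_t=\eps_t+W_t,\qquad W_t=\sum_{j\ge1}K_{tj}\eps_{-j},
\end{align}
where
\begin{align}\label{K}
K_{tj}=\sum_{s=0}^tb_sa_{t+j-s}=-\sum_{i=1}^jb_{t+i}a_{j-i}.
\end{align}
The signal $W$ is measurable with respect to $\cP=\sigma(\eps_j:j<0)$. We will see in Lemma \ref{signal} that $W_n=O(n^{\kappa_*-\frac12+\delta})$ a.s.\ for every $\delta>0$. In particular $W_n\to0$. By stationarity, $\eps_0$ is then a function of $X_0,X_{-1},\dots$, and so
\[
X_n^*=X_n-\eps_n=W_n-\sum_{s=1}^nb_sX_{n-s}.
\]
The predictor $-\sum_{s=1}^nb_sX_{n-s}$ therefore gives the second assertion of (iii).

The map from $(X_t)_{0\le t<n}$ to $(Y_t)_{0\le t<n}$ is triangular with unit diagonal. Thus predicting $X_n^*$ is the same as estimating $W_n$ by a function $T_n$ of $Y_0,\dots,Y_{n-1}$. Moreover,
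\[
\Delta_n:=\cH(X_n\mid X_0,\dots,X_{n-1})-\cH(\eps_1)=\cH(Y_n\mid Y_0,\dots,Y_{n-1})-\cH(\eps_1).
\]
This sequence is finite, nonnegative and, by stationarity, nonincreasing.

Let $\kappa(\theta)^2=\sum_r(\kappa_r+\theta)^2$, and let $d_L$ be the L\'evy distance between laws. We will prove five statements. First, for each $\theta\in(0,\frac14]$ there are estimators $\widehat W_n$ and numbers $s_n\ge0$ with
\begin{align}\label{U1}
d_L\big((\widehat W_n-W_n)/\sigma_n,\ s_nZ\big)\to0,\qquad\limsup_{n\to\infty}s_n\le\kappa(\theta)/\kappa .
\end{align}
Second,
\begin{align}\label{U2}
\limsup_{n\to\infty}\Delta_n/\sigma_n^2\le J/2 .
\end{align}
Third, for any estimators $T_n$ and any $x>0$,
\begin{align}\label{L1}
\limsup_{n\to\infty}\P(|T_n-W_n|\le x\sigma_n)\le\P(|Z|\le x).
\end{align}
Fourth,
\begin{align}\label{L2}
\liminf_{n\to\infty}\Delta_n/\sigma_n^2\ge J/2 .
\end{align}
Finally, for affine $T_n$ and $\theta>0$,
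\begin{align}\label{L3}
\P\big(|T_n-W_n|\le n^{\kappa_*-\frac12-\theta}\big)\to0 .
\end{align}

These statements imply the theorem. Part (i) follows from \eqref{U2}, \eqref{L2} and the chain rule. By \eqref{L1}, the numbers in \eqref{U1} satisfy $\liminf s_n\ge1$. Letting $\theta=\theta_n$ tend to zero slowly enough then gives (ii). The first assertion of (iii) is \eqref{L3}.

\medskip\noindent{\bf The signal.}
For $\phi\in(0,\frac\pi2)$ and a small $x_2>0$, let $\cD_\phi$ be the disc $|z|\le e^{x_2}$ with the points $z_r$ and the wedges $\{z_re^x:|\arg x|<\phi\}$ removed. If $G$ is analytic on $\cD_\phi$, Cauchy's formula gives
\begin{align}\label{cauchy}
[z^k]G=\sum_r\frac{\bar z_r^{\,k}}{2\pi\iota}\int G(z_re^x)e^{-kx}\,dx+O(e^{-x_2k}).
\end{align}
The path consists of two segments of the rays $\arg x=\pm\phi$, joined on the left of the origin by an arc of radius of order $1/k$. Suppose that $|G(z)|\le C_r|z-z_r|^{-\tau_r}$ whenever $z_r$ is the singular point nearest to $z$. Taking absolute values, we get the transfer estimate of \cite{FO}:
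\begin{align}\label{transfer}
|[z^k]G|\le C\sum_rC_rk^{\tau_r-1},\qquad k\ge1,
\end{align}
where $C$ depends only on the domain and on the exponents.

In particular, there is $\delta_0>0$ such that
\begin{align}\label{ab}
|a_k|\le Ck^{-\frac1\alpha-\delta_0},\qquad|b_k|\le Ck^{-\frac12-\delta_0}.
\end{align}
We use the inequality of von Bahr and Esseen \cite{BE},
\begin{align}\label{vbe}
\E\Big|\sum_ju_j\eps_j\Big|^p\le2\,\E|\eps_1|^p\sum_j|u_j|^p,\qquad1\le p<\alpha .
\end{align}
It shows that \eqref{lp} converges in $L^p$ for $p<\alpha$, and hence almost surely. Differentiating the integrals in \eqref{cauchy} with respect to $k$, we also obtain smooth functions $A_r$ with
\begin{align}\label{smooth}
a_k=\sum_r\bar z_r^{\,k}A_r(k)+O(e^{-ck}),\qquad|A_r^{(l)}(t)|\le C_l\,t^{-l}\quad(t\ge1,\ l\ge0).
\end{align}

Fix $x_1\in(0,\min\{x_0,\ln R\})$ so small that no $v_r$ vanishes on $\{|x|\le x_1,\ \Re x>0\}$. Since $d_r>-\frac12$, the contour for $B$ can be collapsed onto the slits. This gives
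\begin{align}\label{b}
b_k=\sum_r\bar z_r^{\,k}\int_0^{x_1}e^{-kx}v_r(x)\,dx+b_k',\qquad|b_k'|\le Ce^{-x_1k}.
\end{align}
Put $\tilde v_r(x)=v_r\big(x_1x/(x_1+x)\big)$. This function is analytic on $\{\Re x\ge0\}\setminus\{0\}$, where, for every $\delta>0$,
\begin{align}\label{v}
c(|x|\wedge1)^{\beta_r+\delta}\le|\tilde v_r(x)|\le C(|x|\wedge1)^{\beta_r-\delta}.
\end{align}
By Cauchy's estimate, for $0<x\le x_1$,
\begin{align}\label{vprime}
|v_r'(x)|\le Cx^{\beta_r-1-\delta},\qquad|\tilde v_r(x)-v_r(x)|\le Cx^{\beta_r+1-\delta}.
\end{align}

To a sequence $h=(h_j)_{j\ge1}$ we attach $(Kh)_t=\sum_jK_{tj}h_j$ and
\begin{align}\label{eta}
y_i=\sum_{l\ge0}a_lh_{i+l},\qquad\eta(\zeta)=-\sum_{i\ge1}y_i\zeta^i=\sum_{j\ge1}e_j(\zeta)h_j\quad(|\zeta|<1),
\end{align}
where $e_j(\zeta)=-\sum_{i=1}^j\zeta^ia_{j-i}$. Let $\phi'<\frac\pi2$ and let $\delta>0$ be small. We claim that, for some $p\in(1,\alpha)$,
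\begin{align}\label{e}
\Big(\sum_j|e_j(\bar z_re^{-x})|^p\Big)^{1/p}\le C|x|^{-\mu}e^{-c|x|},\qquad|\arg x|\le\phi',
\end{align}
where $\mu=d_r+\frac1\alpha+2\delta\in(0,1)$. For $|x|$ bounded away from zero, this follows from \eqref{ab} and the triangle inequality. For small $|x|$, note that $e_j(\zeta)$ is the $j$th coefficient of $-\zeta zA(z)/(1-\zeta z)$. If $\phi>\phi'$, $z\in\cD_\phi$ and $\zeta=\bar z_re^{-x}$, then
\[
|1-\zeta z|\ge c(|x|+|z-z_r|)\ge c|x|^\mu|z-z_r|^{1-\mu}.
\]
So \eqref{transfer} gives $|e_j(\zeta)|\le C|x|^{-\mu}j^{-\frac1\alpha-\delta}$, which proves \eqref{e}.

For finitely supported $h$, \eqref{K} and \eqref{b} give
\begin{align}\label{Kh}
(Kh)_t=\sum_r\bar z_r^{\,t}\int_0^{x_1}e^{-tx}v_r(x)\,\eta(\bar z_re^{-x})\,dx-\sum_{i\ge1}b'_{t+i}y_i .
\end{align}
Since $\beta_r\ge d_r$ and $\alpha>1$, the bound \eqref{e} is integrable against $|v_r|$. Hence \eqref{Kh} extends to all $h\in\ell^2$. By \eqref{vbe}, it also holds a.s.\ for $h_j=\eps_{-j}$. In that case $y_i=X_{-i}$ and $Kh=W$.

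\begin{lemma}\label{signal}
For every small $\delta>0$ there are a $\cP$-measurable $M\ge1$ with $\E M<\infty$ and random functions $F_r,V_r$ such that, a.s., for all integers $t\ge1$,
\[
\Big|W_t-\sum_r\bar z_r^{\,t}F_r(t)\Big|\le\frac Mt,\qquad\Big|W_t-\sum_r\bar z_r^{\,t}V_r(t)\Big|\le Me^{-x_1t}.
\]
Here $F_r$ is analytic on the sector $|\arg w|\le\pi-\delta$, with $|F_r(w)|\le M|w|^{\kappa_r-\frac12+\delta}$. The function $V_r$ is analytic and bounded by $M$ on $\Re w>0$.
\end{lemma}

\begin{proof}
Take $h_j=\eps_{-j}$. Write $\eta_r(x)=\eta(\bar z_re^{-x})$, $\nu_r=\frac12-\kappa_r-\delta>0$ and $\phi'=(\pi-\delta)/2$. With a large constant $C$, set
\[
M=C\Big(1+\sum_{i\ge1}e^{-x_1i}|X_{-i}|+\sum_r\sum_{\phi\in\{0,\pm\phi'\}}\int_0^\infty(x\wedge1)^{\beta_r-\nu_r-\frac\delta4}\,|\eta_r(xe^{\iota\phi})|\,dx\Big).
\]
Apply \eqref{vbe} and \eqref{e} with $\delta/4$ in place of $\delta$. Since $\beta_r-\nu_r-d_r-\frac1\alpha\ge-1+\delta$, the integrands have expectation $O(x^{-1+\delta/4})$ at zero. Their expectations decay exponentially at infinity. So $\E M<\infty$.

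Define
\[
V_r(w)=\int_0^{x_1}e^{-wx}v_r(x)\eta_r(x)\,dx,\qquad F_r(w)=\int_0^\infty e^{-wx}\tilde v_r(x)\eta_r(x)\,dx .
\]
The assertions about $V_r$ follow from \eqref{Kh}. The approximation of $W_t$ by the $F_r$ then follows from \eqref{vprime} and $e^{-tx}\le1/(tx)$.

For $w>0$, the ray of integration in $F_r$ may be rotated to $\arg x=\pm\phi'$, because the integrals over small and large arcs tend to zero in $L^1(\P)$. The two rotated integrals continue $F_r$ to $|\arg w|\le\pi-\delta$. For each such $w$, one of the two rays has $|\arg(wx)|\le\phi'$. On that ray $|e^{-wx}|\le C|wx|^{-\nu_r}$, and \eqref{v} gives $|F_r(w)|\le M|w|^{-\nu_r}$.
\end{proof}

\noindent{\bf The kernel.}
Part (b) of the next lemma will give the upper bounds, and part (c) the lower bounds.

\begin{lemma}\label{kernel}
For each $\lambda\ge1$ there is a real, absolutely continuous function $\omega_\lambda$ on $[0,1]$ with the following properties, valid for all small $\delta>0$ and all $L\ge1$.
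\begin{itemize}
\item[(a)] $\omega_\lambda(1)=\lambda^2$, $\int_0^1\omega_\lambda^2\le\lambda^2$, $|\omega_\lambda(y)|\le C\lambda^2y$ and $\int_0^1|\omega_\lambda'(y)|\,y^{-1}dy\le C\lambda^3$.
\item[(b)] If $F$ is analytic on $|\arg y|\le\pi-\delta$ and $|F(y)|\le1+|y|^{-1}$ there, then
\[
\Big|F(1)-\int_0^1\omega_\lambda(y)F(y)\,dy\Big|\le Ce^{-(\pi-\delta)\lambda}.
\]
\item[(c)] $\omega_\lambda(y)=\int_0^\infty e^{-xy}\Phi_\lambda(x)\,dx$, where $\Phi_\lambda$ is analytic on $\{\Re x\ge0\}\setminus\{0\}$ and satisfies there
\[
|\Phi_\lambda(x)|\le Ce^{(\pi+\delta)\lambda}\min\{|x|,|x|^{-1}\}^L .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The function
\[
Q(w)=\frac{\Gamma(w+\frac12+\iota\lambda)\,\Gamma(w+\frac12-\iota\lambda)}{\Gamma(w+\frac12)^2}=\prod_{l\ge0}\Big(1+\frac{\lambda^2}{(w+l+\frac12)^2}\Big)^{-1}
\]
is analytic and zero-free on $\Re w\ge0$. From $|\Gamma(\frac12+\iota\xi)|^2=\pi/\cosh\pi\xi$ we get
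\begin{align}\label{Q}
|Q(\iota\xi)|^2=\frac{\cosh^2\pi\xi}{\cosh^2\pi\xi+\sinh^2\pi\lambda}\le1 .
\end{align}
The product shows that $Q(w)=1-\lambda^2/w+O(\lambda^4|w|^{-2})$ for $\Re w\ge0$ and $|w|\ge2\lambda^2$. Hence $1-Q$, $1/Q-1$ and $w(1-Q)-\lambda^2$ belong to the Hardy space $H^2$ of the right half-plane, and the last has norm at most $C\lambda^3$. By the Paley--Wiener theorem,
\[
1-Q(w)=\int_0^\infty e^{-wu}k(u)\,du,
\]
where $k\in L^2$ is real and absolutely continuous, $k(0)=\lambda^2$ and $\|k'\|_2\le C\lambda^3$. The integrable function $2\Re(1-Q(\iota\xi))$ is the Fourier transform of $k(|u|)$. By \eqref{Q}, it dominates $|1-Q(\iota\xi)|^2$. So Plancherel's theorem and Fourier inversion give $\|k\|_2^2\le k(0)=\lambda^2$. It follows that $\|k\|_\infty^2\le2\|k\|_2\|k'\|_2\le C\lambda^4$.

Define
\[
\omega_\lambda(y)=y^{-1/2}e^{-\ln^2y}\,k(-\ln y),\qquad\omega_\lambda(0)=0 .
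\]
Part (a) follows by the substitution $y=e^{-u}$.

For (b), let $G(u)=e^{u/2-u^2}F(e^u)$ and $\widehat G(\xi)=\int e^{-\iota\xi u}G(u)\,du$. Shifting the line of integration gives $|\widehat G(\xi)|\le Ce^{-(\pi-\delta)|\xi|}$. The difference in (b) equals
\[
G(0)-\int_0^\infty k(u)G(-u)\,du=\frac1{2\pi}\int_\R Q(\iota\xi)\widehat G(\xi)\,d\xi .
\]
By \eqref{Q}, $|Q(\iota\xi)|\le\min\{1,Ce^{\pi(|\xi|-\lambda)}\}$, and (b) follows.

For (c), let $g$ be the function whose Fourier transform is
\[
\widehat g(\xi)=\Big(\frac1{Q(\iota\xi)}-1\Big)+\Big(1-\overline{Q(\iota\xi)}\Big).
\]
The first term is the transform of a function supported on $[0,\infty)$. Hence $g(u)=k(-u)$ for $u<0$. With $\rho=\sinh\pi\lambda/\cosh\pi\xi$, we have
\[
|\widehat g(\xi)|=\frac{1-|Q(\iota\xi)|^2}{|Q(\iota\xi)|}\le\min\{\rho,\rho^2\}\le Ce^{(\pi+\delta)(\lambda-|\xi|)}.
\]
So $g$ is analytic and bounded by $Ce^{(\pi+\delta)\lambda}$ on $|\Im u|\le\pi+\frac\delta2$. Extend $\omega_\lambda$ to $(0,\infty)$ as $y^{-1/2}e^{-\ln^2y}g(\ln y)$. Its Mellin transform
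\[
\mathcal M(w)=\int_\R e^{wu-u/2-u^2}g(u)\,du
\]
is entire. A shift of the line of integration shows that, on each vertical strip,
\[
|\mathcal M(w)|\le Ce^{(\pi+\delta)\lambda}e^{-(\pi+\frac\delta2)|\Im w|}.
\]
Set
\[
\Phi_\lambda(x)=\frac1{2\pi\iota}\int_{\Re w=1}\frac{\mathcal M(w)}{\Gamma(w)}\,x^{w-1}\,dw .
\]
On vertical strips, Stirling's formula gives $1/|\Gamma(w)|\le Ce^{(\frac\pi2+\frac\delta4)|\Im w|}$. So the integral converges for $|\arg x|<\frac\pi2+\frac\delta4$. Moving the line to $\Re w=1\pm L$ gives the stated bound. Finally, $\int_0^\infty e^{-xy}x^{w-1}dx=\Gamma(w)y^{-w}$, so Mellin inversion gives the Laplace representation for $y>0$. It holds at $y=0$ by continuity.
\end{proof}

If $G$ has total variation $\mathrm{var}(G)$ on $[0,1]$ and $G(0)=0$, then Riemann sums and Abel summation give
\begin{align}\label{abel}
\Big|\frac1n\sum_{t=0}^{n-1}(z_r\bar z_{r'})^t\,G(t/n)-1_{\{r=r'\}}\int_0^1G\Big|\le\frac Cn\,\mathrm{var}(G).
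\end{align}
Since the coefficients are real, $\kappa_r$ takes the same value at conjugate points. Consider a set of points $z_r$ closed under conjugation, and numbers $1\le\lambda_r\le C\ln(n+1)$ that agree at conjugate points. Summing over this set, put
\[
\Omega_{n,t}=\sum_rz_r^{\,t-n}\omega_{\lambda_r}(t/n)=\sum_rz_r^{\,n-t}\omega_{\lambda_r}(t/n),\qquad0\le t\le n .
\]
These numbers are real. By Lemma \ref{kernel}(a) and \eqref{abel},
\begin{align}\label{Omega}
\Omega_{n,n}=\sum_r\lambda_r^2,\qquad|\Omega_{n,t}|\le C\,\frac tn\ln^2(n+1),\qquad\frac1n\sum_{t<n}\Omega_{n,t}^2\le\sum_r\lambda_r^2+o(1).
\end{align}

\medskip\noindent{\bf Proof of (\ref{U1})}:
Use all the points $z_r$, with $\lambda_r=1+\pi^{-1}(\kappa_r+\theta)\ln n$, and let $c_{n,t}=\Omega_{n,t}/n$. In Lemma \ref{signal}, take $\delta$ so small that
\[
\kappa_r+\delta-(1-\delta/\pi)(\kappa_r+\theta)\le-\theta/2\quad\text{for all }r .
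\]
Lemma \ref{kernel}(b), applied to a multiple of $F_r(n\,\cdot)$, gives
\[
\Big|F_r(n)-\int_0^1\omega_{\lambda_r}(y)F_r(ny)\,dy\Big|\le CMn^{-\frac{1+\theta}2}.
\]
On $(0,1]$ we have $|F_r(ny)|\le My^{-1/2}$ and, by Cauchy's estimate, $|\frac d{dy}F_r(ny)|\le CMy^{-3/2}$. By Lemma \ref{kernel}(a), each function $\omega_{\lambda_{r'}}(y)F_r(ny)$ therefore has variation at most $CM\ln^3(n+1)$. Using \eqref{abel}, Lemma \ref{signal} and \eqref{Omega}, we obtain
\begin{align}\label{bias}
\Big|W_n-\sum_{t=1}^{n-1}c_{n,t}W_t\Big|\le CMn^{-\frac{1+\theta}2},\qquad n\ge1 .
\end{align}

The noise in \eqref{reg} has infinite variance, so we pass it through the score and iterate. Define $\widehat W_n^{(0)}=0$ and
\[
\widehat W_n^{(l+1)}=\sum_{t=1}^{n-1}c_{n,t}\Big(\widehat W_t^{(l)}+\frac1J\,\psi\big(Y_t-\widehat W_t^{(l)}\big)\Big).
\]
The error $D_t^{(l)}=W_t-\widehat W_t^{(l)}$ depends only on the innovations before time $t$. Thus
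\[
\xi_t=\frac1J\Big(\psi\big(\eps_t+D_t^{(l)}\big)-\bar\psi\big(D_t^{(l)}\big)\Big)
\]
are bounded martingale differences given $\cP$, and $|\xi_t-\psi(\eps_t)/J|\le C|D_t^{(l)}|$. By \eqref{kl} and \eqref{bias},
\begin{align}\label{step}
\Big|D_n^{(l+1)}+\sum_{t=1}^{n-1}c_{n,t}\xi_t\Big|\le CMn^{-\frac{1+\theta}2}+C\sum_{t=1}^{n-1}|c_{n,t}|\big(D_t^{(l)}\big)^2 .
\end{align}

Let $\|\cdot\|_{q,\cP}$ be the conditional $L^q$ norm given $\cP$. We claim that, for all $q\ge2$ and $l\ge0$,
\begin{align}\label{iter}
\|D_n^{(l)}\|_{q,\cP}\le C_{q,l}\,M^{2^l}n^{-\rho_l},
\end{align}
where $\rho_0=\min\{\frac12-\kappa_*-\delta,\frac13\}>0$ and $\rho_{l+1}=\min\{\frac32\rho_l,\frac13\}$. For $l=0$ this follows from Lemma \ref{signal}. Suppose that it holds for $l$. By Burkholder's inequality and \eqref{Omega}, the martingale in \eqref{step} has norm at most $Cn^{-1/2}\ln(n+1)$. By \eqref{iter} with $2q$ in place of $q$, the last sum has norm at most $CM^{2^{l+1}}n^{-2\rho_l}\ln^2(n+1)$. This proves \eqref{iter} for $l+1$.

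Fix $l$ with $\rho_l=\frac13$, and let $\widehat W_n=\widehat W_n^{(l+1)}$. Replacing $\xi_t$ by $\psi(\eps_t)/J$ in \eqref{step} changes the martingale by at most $CM^{2^l}n^{-5/6}\ln^2(n+1)$ in norm. Since $\frac{1+\theta}2<\frac23$, we conclude that
\begin{align}\label{expansion}
\Big\|\widehat W_n-W_n-\frac1J\sum_{t=1}^{n-1}c_{n,t}\psi(\eps_t)\Big\|_{3,\cP}\le CM^{2^{l+1}}n^{-\frac{1+\theta}2}.
\end{align}
The summands $c_{n,t}\psi(\eps_t)/J$ are independent, centered and uniformly $o(\sigma_n)$. Write the variance of their sum as $s_n^2\sigma_n^2$. By \eqref{Omega}, $\limsup s_n\le\kappa(\theta)/\kappa$. Now \eqref{U1} follows from Lindeberg's theorem.

\medskip\noindent{\bf Proof of (\ref{U2})}:
We keep the notation above and put $n'=\lceil(1-\theta)n\rceil$. To deal with large values of $M$, we first construct nets.

For $k\ge1$, there is a deterministic finite set $\mathcal N_k\subset\R^{n-n'}$, with
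\[
\ln|\mathcal N_k|\le C(k+\ln n)^2,
\]
which approximates $(W_t)_{n'\le t<n}$ to within $1/n$ in every coordinate whenever $M\le2^k$. Suppose first that $2^ke^{-x_1n/2}\le1/(2n)$. Expand the functions $V_r$ of Lemma \ref{signal} in powers of $(t-n)/n$. This variable has modulus at most $\frac12$, and the coefficients are bounded by $2^k$. It suffices to keep $C(k+\ln n)$ terms, round their coefficients to a grid of mesh $c/n$, and take real parts. In the opposite case $n\le C(k+\ln n)$, and it suffices to round each $W_t$.

Define a conditional density of $(y_t)_{n'\le t<n}$ given $(y_t)_{t<n'}$ by
\[
q=\frac12\prod_{t=n'}^{n-1}f\big(y_t-\widehat W_t(y_0,\dots,y_{t-1})\big)+\sum_{k\ge1}\frac{2^{-k-1}}{|\mathcal N_k|}\sum_{w\in\mathcal N_k}\prod_{t=n'}^{n-1}f(y_t-w_t).
\]
By monotonicity, the chain rule and the nonnegativity of relative entropy,
\[
(n-n')\Delta_n\le\sum_{t=n'}^{n-1}\Delta_t\le\E\ln\frac{\prod_{t=n'}^{n-1}f(\eps_t)}{q(Y)} .
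\]
Let $E_n=\{M^{2^{l+1}}\le n^{\theta/2}\}\in\cP$. On $E_n$, keep only the first term of $q$. Off $E_n$, take the least $k\ge1$ with $M\le2^k$, and keep only the term of a net point approximating $W$. Conditioning on $\cP$ and using \eqref{kl}, we get
\[
(n-n')\Delta_n\le\ln2+\sum_{t=n'}^{n-1}\E\big[1_{E_n}\mathrm{KL}(W_t-\widehat W_t)\big]+C\,\E\big[1_{E_n^c}\ln^2(nM)\big].
\]
The last term tends to zero, since $\E M<\infty$ and $M>n^c$ off $E_n$. On $E_n$, the bound in \eqref{expansion} at any time $t\in[n',n)$ is $O(n^{-1/2})=o(\sigma_n)$. By \eqref{kl} and \eqref{Omega}, each term of the sum is therefore at most
\[
(1+o(1))\,\frac{\kappa(\theta)^2\ln^2n}{2\pi^2n'} .
\]
Divide by $n-n'$, let $n\to\infty$, and then let $\theta\downarrow0$. This proves \eqref{U2}.

\medskip
The lower bounds need two more lemmas. The first realizes the kernel as the effect of a perturbation of the past. The second will show that heavy tails hide this perturbation.

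\begin{lemma}\label{realize}
Fix $r$ and a small $\delta>0$. For all $n\ge1$ and $\lambda\ge1$ there is a complex sequence $h\in\ell^2$ such that
\begin{align*}
\|h\|_\infty+n^{-1/2}\|h\|_2&\le Ce^{(\pi+\delta)\lambda}\,n^{\beta_r-d_r+\delta},\\
\max_{0\le t\le n}\big|(Kh)_t-\bar z_r^{\,t}\omega_\lambda(t/n)\big|&\le Ce^{(\pi+\delta)\lambda}\,n^{\delta-1}.
\end{align*}
\end{lemma}

\begin{proof}
Write $\Lambda=e^{(\pi+\delta)\lambda}$. For $|\zeta|\le1$ and $s=1-z_r\zeta$, define
\[
\eta(\zeta)=(1-s)\,\frac{n\Phi_\lambda(ns)}{\tilde v_r(s)} .
\]
By Lemma \ref{kernel}(c) and \eqref{v}, for any large $L$,
\begin{align}\label{etabound}
|\eta(\zeta)|\le C\Lambda n\,|s|^{-\beta_r-\frac\delta2}\min\{|ns|,|ns|^{-1}\}^L .
\end{align}
So $\eta$ is bounded and analytic in the disc, and $\eta(0)=0$. Write $\eta(\zeta)=-\sum_{i\ge1}y_i\zeta^i$.

For $j\ge1$, let $h_j$ be the $j$th Fourier coefficient of $-\eta(\zeta)B(\bar\zeta)$ on the unit circle. By \eqref{ab}, both $A$ and $B$ are in $H^2$. Parseval's identity and $AB=1$ give $\sum_la_lh_{i+l}=y_i$. Thus $y$ and $\eta$ are attached to $h$ as in \eqref{eta}.

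Near $\zeta=\bar z_r$ we have $|B(\bar\zeta)|\le C|s|^{d_r-\delta/2}$. By \eqref{etabound}, the $L^1$ norm of $\eta(\zeta)B(\bar\zeta)$ is at most $C\Lambda n^{\beta_r-d_r+\delta}$, and its $L^2$ norm is at most $n^{1/2}$ times this bound. This proves the first estimate.

For the second, we use \eqref{Kh}. When $\zeta$ stays away from $\bar z_r$, \eqref{etabound} gives $|\eta(\zeta)|\le C\Lambda/n$. So the other singular points contribute $O(\Lambda/n)$. Cauchy's estimate on $|\zeta|=e^{-x_1/2}$ gives $|y_i|\le C\Lambda n^{-1}e^{x_1i/2}$, so the last sum in \eqref{Kh} is also $O(\Lambda/n)$. With the substitution $s=1-e^{-x}$, the remaining term becomes
\[
\bar z_r^{\,t}\int_0^{1-e^{-x_1}}(1-s)^t\,\frac{v_r(-\ln(1-s))}{\tilde v_r(s)}\,n\Phi_\lambda(ns)\,ds .
\]
By \eqref{v} and \eqref{vprime}, the ratio is $1+O(s^{1-\delta})$. Also $(1-s)^t=e^{-ts}+O(s)$, uniformly in $t$. Hence the integral equals
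\[
\int_0^\infty e^{-ts}\,n\Phi_\lambda(ns)\,ds+O(\Lambda n^{\delta-1})=\omega_\lambda(t/n)+O(\Lambda n^{\delta-1}),
\]
as required.
\end{proof}

\begin{lemma}\label{shift}
Let $q_1,\dots,q_N\in\R^k$ satisfy $|q_i|\le C_0$ and $N^{-1}\sum_iq_iq_i^{\top}\ge C_0^{-1}I$. Let $S=\sum_iq_i\eps_i$ and $0<\delta<\frac1\alpha$. Then
\[
d_{TV}(S,S+v)\le C\big(N^{\delta-\frac1\alpha}|v|+N^{-4}\big),\qquad v\in\R^k,
\]
where $C$ depends only on $k$, $C_0$, $\delta$ and the law of $\eps_1$.
\end{lemma}

\begin{proof}
We may assume that $N$ is large. For each $u\in\R^k$, at least $cN$ indices satisfy $|\langle u,q_i\rangle|\ge c|u|$. By \eqref{cf},
\[
|\E e^{\iota\langle u,S\rangle}|\le(1+c|u|^p)^{-cN}.
\]
Let $\tau=N^{\delta-1/\alpha}$, and choose $p\in(\alpha,2)$ so that $N\tau^p$ is a positive power of $N$. Then the integral of this bound over $|u|\ge\tau$ decays faster than any power of $N$.

Let $f_S$ be the density of $S$. Choose a Schwartz function $\chi$ whose Fourier transform equals one on the unit ball, and put $\chi_\tau(x)=\tau^k\chi(\tau x)$. By Fourier inversion, $\|f_S-f_S*\chi_\tau\|_\infty$ decays faster than any power of $N$. Both $f_S$ and $|f_S*\chi_\tau|$ have first absolute moment $O(N)$, so their mass outside the ball of radius $N^5$ is $O(N^{-4})$. Therefore $\|f_S-f_S*\chi_\tau\|_1\le CN^{-4}$. Since $\|\nabla(f_S*\chi_\tau)\|_1\le C\tau$, the lemma follows.
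\end{proof}

\noindent{\bf Proof of (\ref{L1})}:
We now use only the points with $\kappa_r>0$. Fix $\theta>0$ smaller than all these $\kappa_r$, and let $\lambda_r=\pi^{-1}(\kappa_r-\theta)\ln n$. For large $n$, put
\[
g_t=\Omega_{n,t}/\sqrt{n\Omega_{n,n}} .
\]
By \eqref{Omega},
\begin{align}\label{g}
\sum_{t<n}g_t^2\le1+o(1),\qquad\max_{t\le n}|g_t|\to0,\qquad g_n^2=\frac{\ln^2n}{\pi^2n}\sum_{r:\kappa_r>0}(\kappa_r-\theta)^2 .
\end{align}

\emph{Step 1: the signal is nearly invariant under shifts along $g$.}
We show that, for each fixed $s\in\R$, two copies $W,W'$ of the signal can be coupled so that
\begin{align}\label{couple}
\sum_{t<n}(W_t'-W_t-sg_t)^2+n(W_n'-W_n-sg_n)^2\to0\quad\text{in probability}.
\end{align}

Let $\delta\le\theta/5$ be small. Let $h^{(r)}$ be given by Lemma \ref{realize} with $\lambda=\lambda_r$, and set
\[
h=(n\Omega_{n,n})^{-1/2}\,\Re\sum_{r:\kappa_r>0}z_r^{\,n}h^{(r)} .
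\]
We have $e^{(\pi+\delta)\lambda_r}\le n^{\kappa_r-\theta+\delta}$ and $\kappa_r+\beta_r-d_r=\frac1\alpha-\frac12$. Hence
\begin{align}\label{h}
\|h\|_\infty+n^{-1/2}\|h\|_2\le Cn^{\frac1\alpha-1-\theta+2\delta},\qquad\max_{t\le n}|(Kh)_t-g_t|\le C/n .
\end{align}
Let $j_0=[n^{(1-1/\alpha)/3}]$. By \eqref{K} and \eqref{ab}, $|K_{tj}|\le Cj(t+1)^{-\frac12-\delta_0}$. Since $j_0^2\|h\|_\infty\to0$, uniformly in $t$ we have
\begin{align}\label{small}
\Big|\sum_{j<j_0}K_{tj}h_j\Big|=o(1)\,(t+1)^{-\frac12-\delta_0}.
\end{align}

Partition $\{j\ge j_0\}$ into consecutive intervals, an interval starting at $j$ having length $N=[j^{1-\delta}]$. Fix an integer $l$ so large that $j_0^{1-l\delta}\le Cn^{-2}$. On each interval $I$, consider the $ml$ functions
\[
z_r^{\,i}(i/N)^k,\qquad1\le r\le m,\quad0\le k<l,
\]
of the position $i\in\{1,\dots,N\}$. Replace conjugate pairs by their real and imaginary parts. For a sequence $u=(u_j)$, let $S_I(u)\in\R^{ml}$ be the vector of its sums over $I$ against these functions. Their Gram matrix, divided by $N$, converges to a positive definite matrix, because different frequencies are asymptotically orthogonal. So Lemma \ref{shift} applies.

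Write $\eps_-=(\eps_{-j})_{j\ge1}$. Then
\[
\sum_Id_{TV}\big(S_I(\eps_-),S_I(\eps_-+sh)\big)\le C\sum_{j\ge j_0}\big(|h_j|\,j^{2\delta-\frac1\alpha}+j^{-2}\big)\le Cn^{4\delta-\theta}+\frac C{j_0}\to0 .
\]
Here we used the bound on $\|h\|_\infty$ for $j\le n$, and the Cauchy--Schwarz inequality for $j>n$. Couple the blocks independently, each by a maximal coupling of $S_I$. We obtain a copy $\eps_-'$ of $\eps_-$ which agrees with it for $j<j_0$, and such that, with probability tending to one,
\[
S_I(u)=0\ \text{ for all }I,\qquad\text{where }u=\eps_-'-\eps_--sh1_{\{j\ge j_0\}} .
\]

By \eqref{smooth} and Taylor's formula, on each interval the function $j\mapsto a_{t+j}$ differs from a linear combination of our $ml$ functions by $O(j^{-l\delta})$, uniformly in $t\ge0$. On the above event, therefore,
\[
\sup_{t\ge0}\Big|\sum_ja_{t+j}u_j\Big|\le C\sum_{j\ge j_0}j^{-l\delta}|u_j| .
\]
The right side has expectation $O(n^{-2})$. By the first formula in \eqref{K}, $\max_{t\le n}|(Ku)_t|=O_{\P}(1/n)$. Together with \eqref{h} and \eqref{small}, this proves \eqref{couple} for $W'=K\eps_-'$.

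\emph{Step 2: reduction to a shift experiment.}
Let $\eps=(\eps_t)_{0\le t<n}$ be independent of the coupling. Inside $T_n$, regard $W$ and $g$ as vectors indexed by $0\le t<n$. By Pinsker's inequality and \eqref{kl}, $d_{TV}(\eps,\eps+v)\le C\|v\|_2$. Put $\sigma=g_n/\sqrt J$, and let $x'>x$. By \eqref{couple}, for each fixed $s$,
\[
\P(|T_n-W_n|\le x\sigma)\le\P\big(|T_n(W+\eps+sg)-W_n-sg_n|<x'\sigma\big)+o(1).
\]
Apply this with $s=kb$ for $k=1,\dots,N$, where $b=2x'/\sqrt J$ and $N$ is fixed. Let $p_k$ be the density of $\eps+kbg$. Given $W$, the sets
\[
\{y:|T_n(W+y)-W_n-kbg_n|<x'\sigma\},\qquad k=1,\dots,N,
\]
are disjoint. So the sum of the $N$ probabilities on the right is at most
\[
\int\max_kp_k\le1+\sum_{k<N}\int(p_{k+1}-p_k)_+\le1+N\,d_{TV}(\eps,\eps+bg).
\]

By Taylor's formula and \eqref{g}, the likelihood ratio $\mathcal L=\prod_{t<n}f(\eps_t-bg_t)/f(\eps_t)$ satisfies
\[
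\ln\mathcal L=b\sum_{t<n}g_t\psi(\eps_t)-\frac{b^2J}2\sum_{t<n}g_t^2+o_{\P}(1).
\]
Along any subsequence on which $\sum_{t<n}g_t^2$ converges, $\ln\mathcal L$ converges in law to $\tau Z-\tau^2/2$ for some $\tau\in[0,2x']$. Along it,
\[
d_{TV}(\eps,\eps+bg)=\E(1-\mathcal L)_+\to\P(|Z|\le\tau/2)\le\P(|Z|\le x').
\]
Hence
\[
\limsup_{n\to\infty}\P(|T_n-W_n|\le x\sigma)\le\frac1N+\P(|Z|\le x').
\]
Let $N\to\infty$ and $x'\downarrow x$. By \eqref{g}, the ratio $\sigma/\sigma_n$ does not depend on $n$, and it tends to one as $\theta\downarrow0$. This proves \eqref{L1}.

\medskip\noindent{\bf Proof of (\ref{L2})}:
We extract a point estimator from the predictive density. Choose $u_0>0$ such that $\E\psi'(\eps_1-u)\ge J/2$ for $|u|\le2u_0$. For a probability density $q$, put
\[
G(u)=\int\psi(y-u)q(y)\,dy .
\]
Let $T(q)$ be the smallest zero of $G$ within distance $u_0$ of the smallest median of $q$. If there is none, put $T(q)=0$. Let
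\[
\mathcal K(w,q)=\int f(y-w)\ln\frac{f(y-w)}{q(y)}\,dy .
\]

Suppose that $\mathcal K(w,q)\to0$. By Pinsker's inequality, $\|q-f(\cdot-w)\|_1\to0$. Thus the median of $q$ is $w+o(1)$, $G(w)=o(1)$, and $G'(u)=-\E\psi'(\eps_1+w-u)+o(1)$ uniformly in $u$. It follows that
\[
T(q)-w=(1+o(1))\,G(w)/J .
\]
With $\tau=G(w)/J$, Jensen's inequality and $\E\psi(\eps_1)=0$ give
\begin{align*}
\mathcal K(w,q)&\ge-\ln\int e^{-\tau\psi(y-w)}q(y)\,dy\\
&\ge\tau G(w)-\frac{\tau^2}2\big(J+o(1)\big)=\Big(\frac J2-o(1)\Big)\big(T(q)-w\big)^2 .
\end{align*}
So for each $J'\in(0,J)$ there is $c>0$ such that, for all $w$ and $q$,
\[
\mathcal K(w,q)\ge\frac{J'}2\min\big\{c,(T(q)-w)^2\big\}.
\]

Let $q_n$ be the conditional density of $Y_n$ given $Y_0,\dots,Y_{n-1}$. By \eqref{reg}, $\Delta_n=\E\,\mathcal K(W_n,q_n)$. With $T_n=T(q_n)$, we obtain
\[
\frac{\Delta_n}{\sigma_n^2}\ge\frac{J'}2\int_0^{c/\sigma_n^2}\P\big(|T_n-W_n|>\sqrt x\,\sigma_n\big)\,dx .
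\]
By \eqref{L1} and Fatou's lemma, the lower limit of the integral is at least $\E Z^2=1$. Letting $J'\uparrow J$ proves \eqref{L2}.

\medskip\noindent{\bf Proof of (\ref{L3})}:
If $T_n=\mathrm{const}+\sum_{0\le t<n}w_tY_t$, then
\[
T_n-W_n=\mathrm{const}+\sum_{0\le t<n}w_t\eps_t+\sum_{j\ge1}u_j\eps_{-j},\qquad u_j=\sum_{t<n}w_tK_{tj}-K_{nj}.
\]
Choose $r$ with $\kappa_r=\kappa_*$, and take $h$ from Lemma \ref{realize} with $\lambda=1$. For large $n$, we have $|(Kh)_n|\ge\frac12$ and $\max_{t\le n}|(Kh)_t|\le C$. For $p\in(\alpha,2)$, H\"older's inequality and interpolation between $\|h\|_2$ and $\|h\|_\infty$ give
\[
\frac12\le\Big|\sum_{t<n}w_t(Kh)_t-\sum_ju_jh_j\Big|\le C\big(\|w\|_p+\|u\|_p\big)\,n^{1-\frac1p+\beta_r-d_r+\delta}.
\]
Take $p$ close to $\alpha$ and $\delta$ small. Then $\|w\|_p+\|u\|_p\ge cn^{\kappa_*-\frac12-\frac\theta2}$. By \eqref{cf}, the variable $U_n=(T_n-W_n)/n^{\kappa_*-\frac12-\theta}$ satisfies
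\[
|\E e^{\iota xU_n}|\le\big(1+c|x|^pn^{p\theta/2}\big)^{-1/2}.
\]
Esseen's concentration inequality (see \cite{P}) gives
\[
\P(|U_n|\le1)\le C\int_{-1}^1|\E e^{\iota xU_n}|\,dx\to0 .
\]
This proves \eqref{L3}, and with it Theorem \ref{thm}. \hfill\rule{0.5em}{0.5em}

\section{Proof of Corollary \ref{cor}}

\noindent{\bf Proof of (a)}:
Conditions (B1) and (B2) are clear. The jump $v_r(x)$ equals $-\pi^{-1}\sin(\pi d_r)(e^x-1)^{d_r}$ times a function that is analytic and nonzero at $0$. So (B3) holds with $\beta_r=d_r$, and every $\kappa_r$ equals $\frac1\alpha-\frac12$.

\medskip\noindent{\bf Proof of (b)}:
Here $m=1$, $z_1=1$ and
\[
A(z)=\frac1{\Gamma(\gamma)}\int_0^\infty\frac{y^{\gamma-1}}{e^y-z}\,dy .
\]
This function is positive for real $z<1$, and its imaginary part has the sign of $\Im z$. So it has no zeros off $[1,\infty)$.

The classical expansion of the polylogarithm says that $e^xA(e^x)=S(x)+G(x)$, where $G$ is analytic at $0$, $S(x)=\Gamma(1-\gamma)(-x)^{\gamma-1}$ for $\gamma\ne1$, and $S(x)=-\ln(-x)$ for $\gamma=1$. If $\gamma>1$, then $G(0)=\sum_ia_i>0$. Thus (B2) holds with $d_1=\max\{1-\gamma,0\}$.

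The boundary values $A_\pm(x)=A(e^{x\pm\iota0})$ continue to a half-disc, where $|A_\pm(x)|=|x|^{-d_1+o(1)}$. Their difference is $2\pi\iota\,e^{-x}x^{\gamma-1}/\Gamma(\gamma)$. Hence
\[
v_1(x)=-\frac{e^{-x}x^{\gamma-1}}{\Gamma(\gamma)A_+(x)A_-(x)} .
\]
So (B1) and (B3) hold, and $\beta_1-d_1=\gamma-1+d_1=\max\{\gamma-1,0\}$.

\medskip\noindent{\bf Proof of (c)}:
Modify $\ell$ on a bounded set so that it is bounded away from zero and infinity on every interval $(0,T]$. Define
\begin{align}\label{rep}
\ell_0(y)=\frac1{\sqrt\pi}\int_\R\ell(e^{-u})\,e^{-(u-\ln y)^2}\,du,\qquad a_i=c\int_0^1e^{-iy}\ell_0(y)\,dy,
\end{align}
with $c$ chosen so that $a_0=1$. The function $\ell_0$ is analytic in $\ln y$ and positive for $y>0$. By Potter's bounds and dominated convergence, $\ell_0(y)\sim\ell(1/|y|)$ as $y\to0$, uniformly in $|\arg y|\le\pi$. For the same reason $a_i\sim c\,i^{-1}\ell(i)$.

We have
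\[
A(e^x)=c\int_0^1\frac{\ell_0(y)}{1-e^{x-y}}\,dy ,
\]
and, as in (b), $A$ has no zeros off $[1,\infty)$. For $\Im x>0$, deform the path into the segment from $0$ to $e^{-3\pi\iota/4}$, followed by the unit arc to $1$. This continues $A(e^x)$ to small $x$ with $-\frac\pi2\le\arg x\le\pi$. On the new path, $|1-e^{x-y}|$ is comparable to $|x|+|y|$, and $(1-e^{x-y})^{-1}=(y-x)^{-1}+O(1)$.

If $\sum_ia_i<\infty$, the integral therefore tends to $\sum_ia_i>0$ as $x\to0$. Otherwise, by Karamata's theorem, it is asymptotic to the slowly varying function $c\int_{|x|}^1\ell(1/y)y^{-1}dy$. The same holds from the lower half-plane. So $|A_\pm(x)|=|x|^{o(1)}$ on a half-disc, and $v_1=-c\,\ell_0/(A_+A_-)$. Thus (B1)--(B3) hold with $d_1=\beta_1=0$. \hfill\rule{0.5em}{0.5em}

\medskip
Finally, consider the filter of Remark \ref{rem}. Near $z=1$, it is the filter of (b) with $\gamma=1$, multiplied by a nonvanishing analytic function. Near $z=-1$, its reciprocal is $\ln(1+z)$ multiplied by a nonvanishing analytic function. So (B1)--(B3) hold with $m=2$ and $d_r=\beta_r=0$, and $\kappa^2=2(\frac1\alpha-\frac12)^2$. Since $A(z)\to0$ as $z\to-1$, that point contributes only $o(1/i)$ to $a_i$ in \eqref{cauchy}. Hence $a_i\sim1/(i\ln2)$.

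\end{document}
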